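\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\mL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\en}[1]{\|#1\|_{\exp}}

\title{Demand Balancing under the Law of Demand:\\ Clearing an Unknown Market with the Optimal Number of Dual Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller posts prices for $M$ resources over $T$ periods and observes only aggregate consumption. What is consumed at a wrong price must be made up later, and prices are the only instrument. We determine how many price changes this takes. Suppose that consumption obeys the law of demand up to an error $\rho$ per price change. The error may come from noise, from delay, or from agents who are still learning, possibly in a game with no potential. We give a deterministic policy that does not know $\rho$, posts at most $K$ prices, and has dual regret at most $3Te^{-K/(C_0M)}+K(1+2\rho)$ on every sample path, where $C_0$ is an absolute constant. It needs no continuity, curvature, uniqueness or rank condition. Matching lower bounds show that the minimax regret with infrequent updates is $\Theta(M\rho\ln\frac{T}{M\rho})$, and that $\Theta(M\ln\frac{T}{M\rho})$ prices are necessary and sufficient to attain it. Without the law of demand, the regret decays only as $T/\sqrt K$. The main tool is a form of the demand balancing of \citet{MW} that works entirely in the dual space: the policy posts the midpoint between the centroid of a barrier and one of its own earlier prices.
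\end{abstract}

\section{Introduction}

The dual half of a primal-dual method for resource-constrained control faces the following problem. There are $M$ resources and $T$ periods, and $\gamma\in\R^M$ is the supply per period. In period $t$ a controller posts a vector $\lambda_t$ of resource prices from a convex set $\Lambda$. A market responds by consuming $c_t$, and the controller observes the \emph{slack} $y_t=\gamma-c_t$. Performance is measured by the \emph{dual regret}
\begin{equation}\label{eq:reg}
\reg:=\max_{\lambda\in\Lambda}\sum_{t=1}^T\ip{\lambda_t-\lambda}{y_t}.
\end{equation}
For the usual choice $\Lambda_Z=\{\lambda\ge0:\|\lambda\|_1\le Z\}$, this is
\begin{equation}\label{eq:reg-Z}
\reg=\sum_{t=1}^T\ip{\lambda_t}{y_t}+ZV,\qquad V:=\max_{j\in[M]}\Big(\sum_{t=1}^Tc_{t,j}-\gamma_jT\Big)^+.
\end{equation}
The first term measures the failure of complementary slackness, and $V$ is the largest overdraft of a resource. The market may be a pricing routine that is learning a demand curve, as in blind network revenue management \citep{BZ}. It may also be a stream of advertising requests, or a population of drivers adapting to tolls.

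This paper asks how often $\lambda_t$ has to change. Changes are costly in all of these applications, and each one disturbs whatever learning is going on in the market.

\subsection{Dual methods with frequent updates}

The standard treatment regards the slacks as arbitrary and runs an online convex optimization algorithm on them \citep{BKS,ISSS,BLM,SZSF}. This gives dual regret $O(\sqrt T)$, with a new price in every period. The number of updates cannot be reduced much within that model. Against slacks chosen after the price is seen, the minimax regret with $K$ prices is of order $T/\sqrt K$, already for one resource \citep{CYLK}.

\subsection{Dual methods with infrequent updates}

\citet{MW} observed that real slacks are far from arbitrary, and obtained $\tilde O(\sqrt T)$ regret in blind network revenue management with $O(\ln T)$ dual updates. They also identified the main obstacle. A nearly optimal dual vector can still leave a large imbalance, so that fast dual convergence alone gives only $T^{3/4}$. Their remedy, \emph{demand balancing}, pairs each primal action with a second action that cancels its imbalance. It uses a smooth demand curve, a strongly concave revenue, a consumption matrix of full row rank, and direct control of the primal action. They ask whether the rank condition can be removed, and how far demand balancing extends to other resource-constrained problems.

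We keep only one property of the market, the \emph{law of demand}: consumption moves against the price. For such markets a cutting-plane method locates an equilibrium price with $O(M\ln(1/\epsilon))$ queries \citep{NY,NOR}. If the market answered at once, and always in the same way, one could spend one period on each query and then share the remaining time among the queried prices. Three things prevent this.
\begin{enumerate}
\item The slack need not be small near an equilibrium. When buyers are indifferent there, every posted price can leave an imbalance of order one per period.
\item The market takes time to answer. With learning agents, one accurate reading can take a sizable fraction of the horizon, so the search itself creates an imbalance of order $T$.
\item Posting a price again need not produce the same consumption again. The law of demand says nothing about two responses to the same price, and the controller cannot order the agents to repeat themselves.
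\end{enumerate}

\subsection{Summary of our contributions}

\textbf{Demand balancing through prices alone.} To undo an earlier loss against a comparator $\lambda$, we post the midpoint between $\lambda$ and an earlier price $\mu$. By the law of demand, the midpoint gains against $\lambda$ at no less than half the rate that was observed at $\mu$. A barrier function keeps account of the losses and of these recovery rates, and selects both $\lambda$ and $\mu$.

\textbf{An optimal trade-off between regret and updates.} Let $\rho$ be the error in the law of demand along the realized path (Definition~\ref{def:defect}). Theorem~\ref{thm:upper} shows that $K$ prices give regret at most
\[
3Te^{-K/(C_0M)}+K(1+2\rho).
\]
Up to the second term, regret $\epsilon T$ therefore takes $O(M\ln(1/\epsilon))$ prices. This is the number of queries needed just to locate an equilibrium when no trade takes place. Theorem~\ref{thm:lower} shows that both terms are needed, which determines the minimax regret and the number of updates up to absolute constants (Corollary~\ref{cor:minimax}). If the law of demand is weakened to its sign version, the weak axiom, then the regret is at least of order $T/K$ (Proposition~\ref{prop:weak}).

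\textbf{Control of learning agents.} The market need not optimize anything. Any no-regret learners in a monotone game can be steered to an equilibrium that respects $M$ shared capacities with $O(M\ln T)$ toll changes, by a controller who sees only total usage (Corollary~\ref{cor:game}). The case of a single learner includes the problem of \citet{MW}, with an arbitrary consumption matrix (Corollary~\ref{cor:single}).

\subsection{Other related works}

Technically, the closest work is that of \citet{PPS}. They query the centroid of a log-concave density and bound $\sum_t(f(\lambda_t)-\min f)$ by $O(M\ln T)$ plus the total corruption of the subgradients of a convex $f$. See also \citet{GGKMPS}. These methods move in every round. They also do not bound the sum of the subgradients, which here is the imbalance. Accuracy certificates \citep{NOR} do bound a weighted sum of responses, but with weights that are chosen afterwards. Our weights are the times actually spent at each price.

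Our potential is the characteristic function of a cone, whose logarithm is the universal barrier \citep{NN,Guler}. The midpoint step is a quantitative form of the argument of \citet{Minty}, and our error model is related to the enlargements of \citet{BIS}. The lower bound combines a resisting oracle in the style of \citet{NY} with the orthogonal responses of \citet{ABRT} and \citet{CYLK}.

\citet{CF} study t\^atonnement with trade out of equilibrium, under gross substitutes and with continual price updates. \citet{BLSS} and \citet{RUW} find tolls and prices from equilibrium queries, without accounting for the consumption during the search. \citet{CBB} steer gradient players in strongly monotone games, with an update in every period. \citet{AWY} use logarithmically many updates in online linear programming, where requests are observed in full and ties can be perturbed away.

\section{Problem Formulation and Assumptions}\label{sec:model}

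The set $\Lambda\subset\R^M$ is compact and convex. We assume that it has non-empty interior, since otherwise we can work in its affine hull. The market may choose $y_t$ after seeing $\lambda_t$ and the whole history.

\subsection{Admissible policies}

\begin{definition}
A \emph{policy with $K$ prices} divides the horizon into at most $K$ consecutive \emph{epochs} and posts one price throughout each epoch. It may use all past slacks to decide when an epoch ends and what the next price is. A \emph{run} is a non-empty initial segment of an epoch. For a run $I$, let $\lambda_I$ be its price and let $\bar y_I=|I|^{-1}\sum_{t\in I}y_t$.
\end{definition}

\subsection{Assumptions}

Our only standing assumption fixes the scale.

\begin{assumption}\label{asmp:G}
There is a known $G$ with $|\ip{\lambda-\lambda'}{y_t}|\le G$ for all $\lambda,\lambda'\in\Lambda$ and all $t$.
\end{assumption}

If $\Lambda=\Lambda_Z$ and $\|y_t\|_\infty\le1$, we may take $G=2Z$. The law of demand enters through the following quantity, which is defined on every sample path.

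\begin{definition}\label{def:defect}
The \emph{defect} of a path is the least $\rho\ge0$ such that all runs $I,J$ satisfy
\begin{equation}\label{eq:defect}
\ip{\lambda_I-\lambda_J}{\bar y_I-\bar y_J}\ge-\rho\Big(\frac1{|I|}+\frac1{|J|}\Big).
\end{equation}
\end{definition}

Informally, after each price change the market may make errors of total size $\rho$. Recall that a set-valued map $F$ is \emph{monotone} if $\ip{x-x'}{g-g'}\ge0$ whenever $g\in F(x)$ and $g'\in F(x')$. The next proposition lists the main examples. Proofs that are not given in the text are in the supplementary material.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] (Demand correspondence.) If $y_t\in F(\lambda_t)$ for a monotone $F$, then $\rho=0$.
\item[(b)] (One learner.) Let $y_t=\gamma-c(p_t)$, $\mL(\lambda,p)=f(p)+\ip{\lambda}{\gamma-c(p)}$ and $Q(\lambda)=\sup_p\mL(\lambda,p)$, where $f$ and $c$ are bounded. If $\sum_{t\in I}[Q(\lambda_I)-\mL(\lambda_I,p_t)]\le R$ for every run $I$, then $\rho\le R$.
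\item[(c)] (Learners in a game.) Let $y_t=\gamma-Ax_t$ with $x_t\in\mathcal X$, and let $g_t\in\Phi(x_t)$ for a monotone $\Phi$. Then $\rho\le R$ provided that
\begin{equation}\label{eq:game}
\sum_{t\in I}\ip{g_t+A^\top\lambda_I}{x_t-x}\le R\qquad\text{for every run $I$ and every $x\in\mathcal X$.}
\end{equation}
\item[(d)] (Noise and delay.) Adding errors $e_t$ to the slacks raises the defect by at most the maximum of $\ip{\lambda-\lambda'}{\sum_{t\in I}e_t}$ over runs $I$ and $\lambda,\lambda'\in\Lambda$.
\end{enumerate}
\end{proposition}

In (c), $x_t$ is the joint action, $g_t$ collects the players' marginal costs, and \eqref{eq:game} bounds the sum of their linearized regrets. Monotone games include convex-concave zero-sum games, linear Cournot competition, and routing with monotone and possibly asymmetric delays. In general they have no dual function to minimize. Note that (b) and (c) ask for learning only while the price is constant.

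\section{The Barrier and Its Log-Concave Measure}\label{sec:barrier}

Let $d=M+2$. We work with pairs $z=(\lambda,\sigma)\in\R^{d-1}$, where $\lambda$ is a comparator in \eqref{eq:reg} and $\sigma$ is a candidate value of the defect. For a convex body $D\subset\R^{d-1}$ and a finite convex function $\psi$ on $\R^{d-1}$, define
\[
P(\psi,D):=\int_{\mathcal C}e^{-\eta\psi(z)}\,dw,\qquad \mathcal C:=\{w=\eta(1,z):\eta>0,\ z\in D\}\subset\R^d.
\]
The function $\eta\psi(z)$ is convex in $w$, and it is linear in $w$ if $\psi$ is affine. When $P(\psi,D)<\infty$, the normalized integrand is thus a log-concave probability density $\pi$. We write $\E$ for expectation under $\pi$, and write its centroid as $\E w=\bar\eta(1,\bar z)$. The point $\bar z=(\bar\lambda,\bar\sigma)$ is interior to $D$, and $\E[\eta\ell(z)]=\bar\eta\,\ell(\bar z)$ for every affine $\ell$.

Let $\en X=\inf\{s>0:\E e^{|X|/s}\le2\}$ be the sub-exponential norm. We use two classical facts.

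\begin{lemma}[\citealp{Borell}; \citealp{LV}, Section 5]\label{lem:classical}
\begin{enumerate}
\item[(a)] There is an absolute constant $C_1\ge1$ such that $\en X\le C_1\E|X|$ for every real log-concave random variable $X$. This covers linear functions of log-concave vectors, and gamma variables of shape at least one.
\item[(b)] Under a log-concave density, a half-space whose boundary contains the centroid has probability at most $1-1/e$.
\end{enumerate}
\end{lemma}

Expanding the exponential also shows that
\begin{equation}\label{eq:mgf}
\en X\le s\le1\quad\Longrightarrow\quad \E e^{-X}\le1-\E X+s^2\quad\text{and}\quad\E|e^{-X}-1|\le s,
\end{equation}
because $\sum_{i\ge k}|X|^i/i!\le s^k(e^{|X|/s}-1)$ for $k=1,2$.

The next lemma says that a finite $P$ certifies $\psi\ge0$. It also says that the nonlinear part of $\psi$ is controlled by its value at the centroid.

\begin{lemma}\label{lem:barrier}
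Let $\psi=\ell+\beta q$, where $\ell$ is affine, $q\ge0$ is convex and $\beta>0$. If $P(\psi,D)<\infty$, then
\begin{enumerate}
\item[(a)] $\psi\ge0$ on $D$, and $P(\psi,D)=(d-1)!\int_D\psi(z)^{-d}\,dz$;
\item[(b)] $\E[\eta q]\le\bar\eta q(\bar z)+d/\beta$, and $\en{\eta q}\le C_1(\bar\eta q(\bar z)+3d/\beta)$.
\end{enumerate}
\end{lemma}

\section{Algorithm Design and Theoretical Results}\label{sec:alg}

We rescale the slacks so that $G=1$, and fix the absolute constants
\[
\delta=\frac{1}{500C_1^2},\qquad C_0=\frac{18}{\delta^2}.
\]
We have not tried to optimize them. The input of the policy is an integer $K\ge C_0M$, which determines a regret allowance $B=Te^{-K/(C_0M)}$.

The policy proceeds in steps, and step $k$ posts a price $\mu_k$. Let $X_k(n)$ be the total slack in the first $n$ periods of this step, interpolated linearly between integers. The step ends at a real time $n_k\ge0$ and occupies an epoch of $\lceil n_k\rceil$ periods. Only $X_k:=X_k(n_k)$ enters the accounts, and the rest of the last period is written off. A step with $n_k=0$ occupies no time. The remaining time, after a reserve for the write-offs, is $\tau=T-K-\sum_{j\le k}n_j$.

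After $k$ steps, the policy keeps a domain $D=\Lambda\times[\underline\sigma,2T/K]$ and two convex functions:
\begin{align}
q(\lambda,\sigma)&=\max\Big\{0,\ \max_{j\le k:\,n_j>0}\frac{\ip{\lambda-\mu_j}{X_j}-2\sigma}{n_j}\Big\},\label{eq:q}\\
\psi(\lambda,\sigma)&=B+2k\sigma+\sum_{j\le k}\ip{\lambda-\mu_j}{X_j}+\frac\tau4\,q(\lambda,\sigma).\label{eq:psi}
\end{align}
The function $q$ is the best rate at which an earlier price gained against $\lambda$, discounted for a defect $\sigma$. The function $\psi$ is a margin. It consists of the allowance $B+2k\sigma$, minus the regret so far against $\lambda$, plus a credit for what can still be recovered. The policy keeps $P(\psi,D)$ finite. The margin then stays non-negative while the credit shrinks to zero with $\tau$.

\begin{algorithm}[t]
\caption{Demand balancing in the dual space}\label{alg:main}
\begin{algorithmic}[1]
\State $k\gets0$, $\tau\gets T-K$, $\underline\sigma\gets0$;
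\While{$\tau>B$ and $k<K-M$}
\State Form $q,\psi,D$, the measure $\pi$ and its centroid $\bar\eta(1,\bar\lambda,\bar\sigma)$; set $\bar q\gets q(\bar\lambda,\bar\sigma)$;
\State $k\gets k+1$;
\State \textbf{if} $\bar q=0$ \textbf{then} $\mu_k\gets\bar\lambda$;
\State \textbf{else} $\mu_k\gets(\bar\lambda+\mu_j)/2$, where $j$ attains $\bar q$ in \eqref{eq:q};\label{line:mid}
\State Post $\mu_k$ until the least time $n_k\ge0$ at which (S1), (S2) or (S3) holds;
\State $\tau\gets\tau-n_k$; \textbf{if} (S2) holds at $n_k$ \textbf{then} $\underline\sigma\gets\bar\sigma$;
\EndWhile
\State Post any price for the remaining periods, in at most $M$ epochs of length at most $\lceil T/M\rceil$.
\end{algorithmic}
\end{algorithm}

The policy is Algorithm~\ref{alg:main}. With $u_n(\lambda):=\ip{\lambda-\mu_k}{X_k(n)}$, its three stopping conditions are
\begin{align}
&\E[\eta\,u_n(\lambda)^+]+\bar\eta\,(n\bar q+\bar\sigma)\ge\delta,\tag{S1}\\
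&u_n(\bar\lambda)\le n\bar q/2-\bar\sigma,\tag{S2}\\
&n=\delta^2\tau/d.\tag{S3}
\end{align}
Here $\pi$, its centroid, $\bar q$ and $\tau$ are those from the start of the step. Condition (S1) says that the step has changed the barrier appreciably. Condition (S2) says that the market has paid back less than was promised. Condition (S3) limits the share of the remaining time that one step can use.

\subsection{Demand balancing}

The price on Line~\ref{line:mid} satisfies $\bar\lambda-\mu_k=\mu_k-\mu_j$. The direction in which we need a gain is therefore the direction in which the law of demand compares step $k$ with step $j$. The new slack can differ arbitrarily from the old one in all other directions. In this one direction it is bounded below, which gives the following lemma.

\begin{lemma}\label{lem:balance}
If (S2) holds at $n_k$, then $\bar\sigma\le\rho$. Hence $\underline\sigma\le\rho$ throughout.
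\end{lemma}

This is the only place in the upper bound where the law of demand is used.

\subsection{Progress of the barrier}

By (S2), a step gains at rate $\bar q/2$ at the centroid, up to the error $\bar\sigma$. The credit there decays only at rate $\bar q/4$. Away from the centroid the step gains against some comparators and loses against others. Large gains are counted twice, however, since they also raise $q$. So in a step of size $\delta$ the integral $P$ falls at first order, while the fluctuations cost only $O(\delta^2)$.

\begin{lemma}\label{lem:progress}
Let $P$ and $P'$ be the values of $P(\psi,D)$ before and after a step, and suppose that $P<\infty$. For arbitrary slacks, $P'\le(1+\delta/16)P$. If (S1) or (S2) holds at $n_k$, then $P'\le(1-\delta/16)P$.
\end{lemma}

Initially $\psi\equiv B>0$, so $P$ is finite, and by the lemma it stays finite. Also, if the loop is entered then $\tau$ stays positive, so the steps occupy at most $\sum_jn_j+K\le T$ periods. The algorithm is therefore well defined.

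\section{Regret Analysis}\label{sec:regret}

Our main result is the following.

\begin{theorem}\label{thm:upper}
Let $K\ge C_0M$, and let Assumption~\ref{asmp:G} hold. Algorithm~\ref{alg:main} uses at most $K$ epochs, each of length at most $\lceil T/M\rceil$. On every sample path,
\[
\reg\le3GT\,e^{-K/(C_0M)}+K(G+2\rho),
\]
where $\rho$ is the defect of that path.
\end{theorem}

\begin{proof}
Take $G=1$. The claims about epochs follow from the loop condition and (S3). We always have $\reg\le T$. This proves the bound if $\rho>T/K$ or $T-K\le B$, so assume that neither holds.

We first count the steps. Put $h=\ln(T/B)=K/(C_0M)\ge1$. Suppose that the loop makes $k=k_1+k_2$ steps, of which $k_1$ end with (S1) or (S2). Each of the other $k_2$ steps multiplies $\tau$ by $1-\delta^2/d$, and $\tau>B$ before every step. Hence
\[
k_2\le1+dh/\delta^2.
\]
By Lemma~\ref{lem:balance}, $\underline\sigma\le\rho\le T/K$, so $D$ keeps at least half of its initial volume. On $D$ we have $q\le1$, and so $\psi\le B+4T+T+T/4\le7T$. Lemmas~\ref{lem:barrier}(a) and~\ref{lem:progress} give
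\[
\frac12\Big(\frac B{7T}\Big)^d\le\frac{P_{\rm final}}{P_{\rm initial}}\le e^{-\delta(k_1-k_2)/16}.
\]
It follows that $k_1\le k_2+64dh/\delta$. Since $d\le3M$,
\[
k\le2+\frac{2dh}{\delta^2}+\frac{64dh}{\delta}\le\frac{3dh}{\delta^2}\le\frac K2<K-M.
\]
So the loop ends because $\tau\le B$.

Now fix $\lambda\in\Lambda$. The point $(\lambda,\rho)$ lies in the final $D$, and so $\psi(\lambda,\rho)\ge0$ by Lemma~\ref{lem:barrier}(a). By \eqref{eq:psi},
\[
\sum_{j\le k}\ip{\mu_j-\lambda}{X_j}\le B+2K\rho+B/4.
\]
The time not recorded in the $X_j$ is $T-\sum_jn_j=K+\tau\le K+B$, and it contributes at most that much regret. Thus $\reg\le3B+K+2K\rho$.
\end{proof}

Both terms in Theorem~\ref{thm:upper} are necessary. The following bounds hold on every sample path, so they apply to randomized policies as well.

\begin{theorem}\label{thm:lower}
Let $M\ge3$, $\Lambda=[0,1]^M$ and $G=1$. Consider any policy with $K$ prices.
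\begin{enumerate}
\item[(a)] There is a market with defect $0$ for which $\reg\ge\frac1{16}Te^{-24K/M}$.
\item[(b)] If $\rho\ge1$ and $M\le K\le T/(100\rho)$, there is a market with defect at most $\rho$ for which
\[
\reg\ge\frac{M\rho}{2000}\ln\frac{T}{K\rho}.
\]
\end{enumerate}
\end{theorem}

The market in the proof reveals a convex dual function one scale at a time. Each scale takes $\Omega(M)$ epochs to resolve. In each of these epochs the market uses its permitted error to cause a loss of order $\rho$ that cannot be recovered.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, let $\rho\ge1$, and let $x=T/(M\rho)$ exceed a sufficiently large absolute constant. For $C_0M\ln x\le K\le M\sqrt x$, the minimax regret of policies with $K$ prices over markets with defect at most $\rho$ is
\[
\Theta(M\rho\ln x).
\]
Every policy that guarantees regret at most $M\rho\sqrt x$ needs $\Omega(M\ln x)$ prices.
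\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $\lceil C_0M\ln x\rceil$ prices. For the lower bound, apply Theorem~\ref{thm:lower}(b) and $T/(K\rho)\ge\sqrt x$. The last claim follows from Theorem~\ref{thm:lower}(a), since $M\rho\sqrt x=T/\sqrt x$.
\end{proof}

If $\rho$ is unknown, the choice $K=\lceil C_0M\ln T\rceil$ gives regret $O(M(1+\rho)\ln T)$. This has the optimal order whenever $\rho\ge1$ and $M\rho\le T^{0.99}$.

We next examine the role of the law of demand. To locate an equilibrium, cutting-plane methods need only its sign version, the \emph{weak axiom}: $\ip{\lambda_s-\lambda_t}{y_t}\ge0$ implies $\ip{\lambda_s-\lambda_t}{y_s}\ge0$. This is not enough to clear the market.

\begin{proposition}\label{prop:weak}
Let $\Lambda=[0,1]$ and $G=1$. For every policy with $K$ prices, there is a market that satisfies the weak axiom and for which $\reg\ge T/(4K)-1/2$.
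\end{proposition}

On the other hand, the law of demand can be dropped if the market repeats itself. Let $\rho^\circ\ge0$ be the least number such that any two runs \emph{with the same price} satisfy
\[
\ip{\lambda-\lambda'}{\bar y_I-\bar y_J}\le\rho^\circ\Big(\frac1{|I|}+\frac1{|J|}\Big)\qquad\text{for all }\lambda,\lambda'\in\Lambda.
\]

\begin{proposition}\label{prop:repeat}
If Line~\ref{line:mid} is changed to $\mu_k\gets\mu_j$, then Theorem~\ref{thm:upper} holds with $\rho^\circ$ in place of $\rho$.
\end{proposition}

This covers every bounded single-valued demand function observed with noise or delay, whatever its shape.

\section{Applications}\label{sec:apps}

In this section $T\ge3$, $\Lambda=\Lambda_Z$ and $\|y_t\|_\infty\le1$. We run Algorithm~\ref{alg:main} with $K=\lceil C_0M\ln T\rceil$, and write $H=\lceil T/M\rceil$ for the bound on the epoch length. With $G=2Z$, Theorem~\ref{thm:upper} and \eqref{eq:reg-Z} give
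\begin{equation}\label{eq:apps}
\sum_t\ip{\lambda_t}{y_t}+ZV\le3KZ+2K\rho.
\end{equation}

\subsection{Tolls for learning agents}

Consider the game of Proposition~\ref{prop:examples}(c). A \emph{variational equilibrium} is a point $x^*\in\mathcal X$ with $Ax^*\le\gamma$, together with $g^*\in\Phi(x^*)$ and tolls $\lambda^*\ge0$, such that $\ip{\lambda^*}{\gamma-Ax^*}=0$ and $\ip{g^*+A^\top\lambda^*}{x-x^*}\ge0$ for all $x\in\mathcal X$.

\begin{corollary}\label{cor:game}
Suppose that the players satisfy \eqref{eq:game}, and that a variational equilibrium with $\|\lambda^*\|_1\le Z/2$ exists. Let $\Delta=3K(R+Z)$. Then
\[
V\le2\Delta/Z,\qquad\text{and}\qquad\sum_{t=1}^T\ip{g_t}{x_t-x}\le\Delta\quad\text{for all $x\in\mathcal X$ with $Ax\le\gamma$.}
\]
\end{corollary}

By monotonicity, the average action $\bar x$ then satisfies $\ip g{\bar x-x}\le\Delta/T$ for all such $x$ and all $g\in\Phi(x)$. This is the usual measure of approximate equilibrium. The controller does not know $\Phi$, $\mathcal X$, $A$, $R$, or the learning rules.

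Fix a game with convex compact action sets and bounded marginal costs. Players who use projected gradient descent with a step of order $H^{-1/2}$ have $R=O(\sqrt H)$ \citep{Zinkevich}. For $M\le T$ this gives $\Delta=O(\sqrt{MT}\ln T)$. If $\Phi$ is Lipschitz and the players use optimistic gradient descent with a small constant step, the sum of their regrets under a constant toll is bounded independently of $T$ \citep{SALS}. The total overdraft and the number of toll changes are then both $O(M\ln T)$. The constants in these two regret bounds depend on the game and on $Z$. In neither case do the players have to restart when the toll changes.

\subsection{A single primal learner}

Suppose now that an action $p_t$ earns expected revenue $f(p_t)$ and consumes a random vector $c_t\in[0,1]^M$ with conditional mean $c(p_t)$. Define $\mL$ and $Q$ as in Proposition~\ref{prop:examples}(b). In blind network revenue management, $p_t$ is the vector of product prices, $c(p)$ is the consumption matrix times the expected demand, and $T\min Q$ is an upper bound on the fluid revenue.

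\begin{corollary}\label{cor:single}
Suppose that $Q$ has a minimizer $\lambda^*$ over $\R^M_+$ with $\|\lambda^*\|_1\le Z/2$. Let $\xi=\sqrt{2H\ln(2MT^3)}$, and let $R$ be the largest value of $\sum_{t\in I}[Q(\lambda_I)-\mL(\lambda_I,p_t)]$ over runs $I$. With probability at least $1-1/T$,
\[
TQ(\lambda^*)-\sum_{t=1}^Tf(p_t)\le\Delta\quad\text{and}\quad V\le2\Delta/Z,\qquad\text{where }\Delta=3K(R+Z+2Z\xi).
\]
\end{corollary}

So a routine with $R=\tilde O(\sqrt H)$ for a fixed Lagrangian gives regret and overdraft $\tilde O(\sqrt{MT})$, for $M\le T$ and fixed $Z$. The consumption matrix is unrestricted, and the routine's actions are never overridden. Because consumption is non-negative, $V$ also bounds the overdraft of the total inventory $\gamma T$ at every earlier time.

\section{Conclusion}

Under the law of demand, clearing a market in real time takes the same order of price changes as locating its equilibrium takes queries. Each change costs the market's adjustment error only a constant number of times, and neither count can be improved in general. Demand balancing therefore does not depend on smoothness, curvature, or access to the primal action.

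The guarantee \eqref{eq:reg} concerns the end of a known horizon, and this cannot be avoided. If the slack is $1$ above some price and $-1$ otherwise, the cumulative slack of any policy with $K$ prices reaches $T/(2K)$ in absolute value at some time.

Our analysis counts updates and assumes that expectations under $\pi$ are computed exactly. They are integrals of an explicit log-concave density in $M+2$ dimensions, to which the sampling methods of \citet{LV} apply, but we have not analyzed a sampled implementation. The constant $C_0$ is also large. A version with small constants, perhaps based on a barrier that needs only linear algebra, would be useful in practice.

\appendix
\bigskip
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs of results in Sections~\ref{sec:model} and~\ref{sec:barrier}}

\subsection{Proof of Proposition~\ref{prop:examples}}

For (a), average the inequality $\ip{\lambda_I-\lambda_J}{y_t-y_s}\ge0$ over $t\in I$ and $s\in J$.

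For (b), every $t\in I$ satisfies
\[
\ip{\lambda_J-\lambda_I}{y_t}=\mL(\lambda_J,p_t)-\mL(\lambda_I,p_t)\le Q(\lambda_J)-\mL(\lambda_I,p_t).
\]
Averaging over $I$ gives
\begin{equation}\label{eq:subgrad}
\ip{\lambda_J-\lambda_I}{\bar y_I}\le Q(\lambda_J)-Q(\lambda_I)+R/|I|.
\end{equation}
Adding the same inequality with $I$ and $J$ exchanged gives \eqref{eq:defect}.

For (c), apply \eqref{eq:game} to $I$ with $x=x_s$ for each $s\in J$, and to $J$ with $x=x_t$ for each $t\in I$. Averaging and adding,
\[
\frac1{|I||J|}\sum_{t\in I}\sum_{s\in J}\ip{g_t-g_s+A^\top(\lambda_I-\lambda_J)}{x_t-x_s}\le\frac R{|I|}+\frac R{|J|}.
\]
The terms $\ip{g_t-g_s}{x_t-x_s}$ are non-negative, and $A(x_t-x_s)=y_s-y_t$. This gives \eqref{eq:defect}.

Part (d) holds because the left side of \eqref{eq:defect} is linear in the slacks. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}

In the coordinates $(\eta,z)$ we have $dw=\eta^{d-1}\,d\eta\,dz$. The integral $\int_0^\infty\eta^{d-1}e^{-\eta\psi(z)}d\eta$ equals $(d-1)!\,\psi(z)^{-d}$ if $\psi(z)>0$, and is infinite otherwise. So $\psi>0$ almost everywhere on $D$. Since $\psi$ is continuous and $D$ is a convex body, (a) follows.

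The same formula shows that, given $z$, the variable $\eta\psi(z)$ has the gamma distribution with shape $d$ and scale one. It therefore has this distribution unconditionally, and $\E[\eta\psi]=d$. Using $\psi(\bar z)\ge0$,
\[
\beta\,\E[\eta q]=d-\bar\eta\,\ell(\bar z)=d-\bar\eta\,\psi(\bar z)+\beta\bar\eta\,q(\bar z)\le d+\beta\bar\eta\,q(\bar z).
\]
This is the first claim of (b). For the second, write $\beta\eta q=\eta\psi-\eta\ell$. The function $\eta\ell$ is linear in $w$, and $\E|\eta\ell|\le d+\beta\E[\eta q]$. Lemma~\ref{lem:classical}(a) and the triangle inequality give
\[
\beta\en{\eta q}\le C_1\big(2d+\beta\E[\eta q]\big)\le C_1\big(3d+\beta\bar\eta\,q(\bar z)\big).\tag*{\qed}
\]

\section{Proofs of results in Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:balance}}

For two steps $k,j$ and integers $0\le n\le\lceil n_k\rceil$ and $0\le n'\le\lceil n_j\rceil$, the definition of the defect gives
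\begin{equation}\label{eq:bilinear}
\ip{\mu_k-\mu_j}{n'X_k(n)-nX_j(n')}\ge-\rho(n+n').
\end{equation}
(This is trivial if $n=0$ or $n'=0$.) Between consecutive integers, both sides are affine in $n$ for fixed $n'$, and affine in $n'$ for fixed $n$. So \eqref{eq:bilinear} holds for real $n$ and $n'$ as well.

If $\bar q=0$, then $\mu_k=\bar\lambda$ and $u_n(\bar\lambda)=0>-\bar\sigma$, so (S2) cannot hold. Otherwise
\[
\bar\lambda-\mu_k=\mu_k-\mu_j=\tfrac12(\bar\lambda-\mu_j)\qquad\text{and}\qquad\ip{\bar\lambda-\mu_j}{X_j}=n_j\bar q+2\bar\sigma.
\]
Apply \eqref{eq:bilinear} with $n=n_k$ and $n'=n_j>0$:
\begin{align}
u_n(\bar\lambda)=\ip{\mu_k-\mu_j}{X_k(n)}&\ge\frac n{2n_j}\ip{\bar\lambda-\mu_j}{X_j}-\rho\Big(1+\frac n{n_j}\Big)\nonumber\\
&=\frac{n\bar q}2-\bar\sigma+(\bar\sigma-\rho)\Big(1+\frac n{n_j}\Big).\label{eq:payback}
\end{align}
If (S2) holds, the last term is non-positive, and so $\bar\sigma\le\rho$. \qed

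\subsection{Proof of Lemma~\ref{lem:progress}}

Write $n=n_k$ and $u=u_n$. Let $\psi'$ and $D'$ be the margin and the domain after the step. If $Y$ is any random variable with $\eta(\psi'-\psi)\ge Y$ on $\mathcal C$, then
\begin{equation}\label{eq:ratio}
P'/P\le\E\big[e^{-Y}\mathbf 1\{z\in D'\}\big].
\end{equation}

\emph{The case $n=0$.} Conditions (S2) and (S3) fail at $n=0$. So (S1) holds, which means that $\bar\eta\bar\sigma\ge\delta$. We have $\psi'=\psi+2\sigma$, and we may take $Y=\delta\eta\sigma/(\bar\eta\bar\sigma)$. This variable is non-negative, is linear in $w$, and has mean $\delta$. Lemma~\ref{lem:classical}(a) and \eqref{eq:mgf} give $P'/P\le1-\delta+C_1^2\delta^2\le1-\delta/16$.

\emph{The case $n>0$.} Let $\kappa$ be the left side of (S1). All the quantities in the stopping conditions are continuous in $n$, and no condition held earlier. Hence
\begin{equation}\label{eq:stopped}
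\kappa=\E[\eta u^+]+\bar\eta n\bar q+\bar\eta\bar\sigma\le\delta,\qquad u(\bar\lambda)\ge\frac{n\bar q}2-\bar\sigma,\qquad\frac{nd}\tau\le\delta^2.
\end{equation}
The new rate function is $q+(u-2\sigma-nq)^+/n$. Therefore
\[
\psi'-\psi=2\sigma+u-\frac{nq}4+\frac{\tau-n}{4n}\,(u-2\sigma-nq)^+.
\]
We have $(\tau-n)/(4n)\ge1/8$. Since $\sigma$ and $q$ are non-negative, we also have $(u-2\sigma-nq)^+\ge u^+-2\sigma-nq$. So we may take
\[
Y=\eta\Big(u+\frac18u^+-\frac38nq+\frac74\sigma\Big).
\]

We first bound the mean of $Y$. Lemma~\ref{lem:barrier}(b) with $\beta=\tau/4$ gives $n\E[\eta q]\le\bar\eta n\bar q+4\delta^2$. Together with \eqref{eq:stopped},
\begin{equation}\label{eq:mean}
\E Y\ge\Big(\frac12-\frac38\Big)\bar\eta n\bar q+\frac18\E[\eta u^+]+\Big(\frac74-1\Big)\bar\eta\bar\sigma-\frac32\delta^2\ge\frac\kappa8-2\delta^2.
\end{equation}

We next bound its sub-exponential norm. The variables $\eta u$ and $\eta\sigma$ are linear in $w$. By \eqref{eq:stopped},
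\[
\E|\eta u|=2\E[\eta u^+]-\bar\eta\,u(\bar\lambda)\le2\E[\eta u^+]+\bar\eta\bar\sigma\le2\delta,\qquad\E[\eta\sigma]\le\delta.
\]
So $\en{\eta u}\le2C_1\delta$ and $\en{\eta\sigma}\le C_1\delta$. Lemma~\ref{lem:barrier}(b) gives $\en{n\eta q}\le C_1(\delta+12\delta^2)\le2C_1\delta$. Consequently
\[
\en Y\le\Big(\frac98\cdot2+\frac38\cdot2+\frac74\Big)C_1\delta\le5C_1\delta\le\frac1{100}.
\]

Combining \eqref{eq:mgf}, \eqref{eq:ratio} and \eqref{eq:mean},
\[
\frac{P'}P\le1-\frac\kappa8+27C_1^2\delta^2\le1-\frac\kappa8+\frac\delta{16}.
\]
This is at most $1+\delta/16$. If (S1) holds, then $\kappa=\delta$ and it is at most $1-\delta/16$.

If (S2) holds, the event $z\in D'$ is the half-space $\eta\sigma-\bar\sigma\eta\ge0$, whose boundary contains the centroid. Lemma~\ref{lem:classical}(b), \eqref{eq:mgf} and \eqref{eq:ratio} then give
\[
\frac{P'}P\le1-\frac1e+\E|e^{-Y}-1|\le1-\frac1e+\frac1{100}\le1-\frac\delta{16}.\tag*{\qed}
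\]

\section{Proofs of results in Section~\ref{sec:regret}}

\subsection{Proof of Theorem~\ref{thm:lower}}

One construction proves both parts, with $\rho=0$ for part (a). Let $m=\lfloor M/3\rfloor\ge M/5$. Choose $m$ \emph{signal} coordinates, and $m$ disjoint \emph{pairs} among the other coordinates.

\emph{Levels.} For $l=0,1,\dots$ put
\[
s_l=\frac{10^{-l}}2,\qquad r_l=\frac{10^{-l}}4,\qquad\varepsilon_l=s_lr_l=\frac{100^{-l}}8,\qquad N_l=\Big\lfloor\frac\rho{6\varepsilon_l}\Big\rfloor.
\]
Let $a_0=0$ and $a_{l+1}=a_l-\varepsilon_l/2$. Level $l$ has a center $o_l$. We start from $o_0=(\frac12,\dots,\frac12)$, and the market will choose the later centers with $\|o_{l+1}-o_l\|_\infty\le r_l$. All centers then lie in $\Lambda$.

Write $\chi_l(\lambda)=\|\lambda-o_l\|_\infty/r_l$. The \emph{pieces} of level $l$ are its \emph{wall}
\[
b_l(\lambda)=a_l+\varepsilon_l(2\chi_l(\lambda)-3)
\]
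and up to $m$ \emph{facets} $a_l\pm s_l(\lambda_i-o_{l,i})$, at most one for each signal coordinate $i$. Subgradients of pieces have $\ell_1$ norm at most $2s_l\le1$.

Every piece of level $l$ is at most $e_l:=a_l+2\varepsilon_l\chi_l$. Since $\chi_{l+1}\le10(\chi_l+1)$,
\[
e_{l+1}\le a_l+\frac{\varepsilon_l}{10}(2\chi_l-3)\le\max\{a_l,b_l\}\le e_l.
\]
By induction,
\begin{equation}\label{eq:deeper}
\text{every piece of a level greater than $l$ is at most $\max\{a_l,b_l\}$ everywhere.}
\end{equation}

\emph{The market.} The market keeps a current level $l$, initially $0$. Let $F$ be the maximum of the walls $b_0,\dots,b_l$ and of all facets added so far. Let $S_l$ be the sum of the \emph{transient} slacks, defined below, that were returned at level $l$.

Suppose that an epoch starts with price $\mu$. Among the signal coordinates not yet used at level $l$, let $i$ maximize $|\mu_i-o_{l,i}|$. Let $\varphi$ be a facet in coordinate $i$ whose sign is chosen so that $\varphi(\mu)=a_l+s_l|\mu_i-o_{l,i}|$.
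\begin{itemize}
\item[(A)] If $F(\mu)\ge\varphi(\mu)$, the market returns a subgradient of $F$ at $\mu$ throughout the epoch.
\item[(B)] Otherwise, it takes the first pair not yet used at level $l$. It picks a vector $v$ supported on this pair with
\[
\|v\|_1=1,\qquad\ip v{\mu-o_l}=0,\qquad\ip v{S_l}\ge0.
\]
In the first $N_l$ periods it returns the transient slack $s_lv$. If the epoch lasts longer, the market adds $\varphi$ to $F$, marks $i$ and the pair as used, and returns $\nabla\varphi$ for the rest of the epoch.
\end{itemize}
When $m$ facets have been added, level $l$ is \emph{complete}, and the market moves to level $l+1$ with $o_{l+1}=o_l-r_l\omega_l$. In a signal coordinate, $\omega_l$ is the sign of the corresponding facet. In the paired coordinates it is the sign of $S_l$. All its other entries are zero.

Let $L$ be the current level at time $T$, and let $F^*$ be the final $F$. Define $\lambda^*=o_{L+1}$ by the same rule, with zero entries of $\omega_L$ for missing facets. Each epoch adds at most one facet, so $L\le K/m$. All slacks have $\ell_1$ norm at most one, so Assumption~\ref{asmp:G} holds with $G=1$.

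\emph{The defect is at most $\rho$.} Consider an epoch with price $\mu$ that starts at level $l$. By the choice of $i$, any facet of level $l$ added from now on is at most $\varphi(\mu)$ at $\mu$. By \eqref{eq:deeper}, pieces of greater levels are at most $\max\{\varphi(\mu),F(\mu)\}$ there. Hence
\[
F^*(\mu)\le\max\{F(\mu),\varphi(\mu)\}.
\]
It follows that in every non-transient period
\begin{equation}\label{eq:exact}
y_t\in\partial F^*(\lambda_t)\qquad\text{and}\qquad F^*(\lambda_t)\ge a_l\ge a_L.
\end{equation}

In case (B) we have $b_l(\mu)<\varphi(\mu)\le a_l+\varepsilon_l\chi_l(\mu)$. This forces $\chi_l(\mu)<3$, and so $F^*(\mu)\le a_l+3\varepsilon_l$. For every $\lambda$,
\[
F^*(\lambda)\ge b_l(\lambda)\ge a_l-3\varepsilon_l+\ip{s_lv}{\lambda-o_l}\ge F^*(\mu)-6\varepsilon_l+\ip{s_lv}{\lambda-\mu}.
\]
Thus a transient slack is a subgradient of $F^*$ up to an error $6\varepsilon_l$. These errors sum to at most $6\varepsilon_lN_l\le\rho$ in each epoch. So \eqref{eq:subgrad} holds with $F^*$ and $\rho$ in place of $Q$ and $R$, and the defect is at most $\rho$.

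\emph{Regret in non-transient periods.} For $l\le L$ we have $\|\lambda^*-o_{l+1}\|_\infty\le r_l/9$. At $\lambda^*$, the facets of level $l$ are therefore at most $a_l-\frac89\varepsilon_l$, and the wall is at most $a_l-\frac79\varepsilon_l$. For $l<L$ we also have $a_l\le a_L+\frac{50}{99}\varepsilon_l$ and $\varepsilon_l\ge100\varepsilon_L$. Hence $F^*(\lambda^*)\le a_L-\varepsilon_L/2$. By \eqref{eq:exact}, every non-transient period has
\[
\ip{\lambda_t-\lambda^*}{y_t}\ge F^*(\lambda_t)-F^*(\lambda^*)\ge\varepsilon_L/2.
\]
There are at least $T-KN_L$ such periods.

\emph{Regret in transient periods.} A transient slack of level $l$ is orthogonal to $\lambda_t-o_l$. The transient periods of that level therefore contribute
\[
\ip{o_l-\lambda^*}{S_l}=r_l\|S_l\|_1+\ip{o_{l+1}-\lambda^*}{S_l}\ge\tfrac89r_l\|S_l\|_1\ge0.
\]
The epoch that uses a pair adds $N_ls_lv$ to $S_l$, where $\ip v{S_l}\ge0$ beforehand. The restriction of $S_l$ to this pair then has Euclidean norm at least $N_ls_l/\sqrt2$, and it does not change afterwards. So a complete level has $\|S_l\|_1\ge mN_ls_l/\sqrt2$. If $\rho\ge1$, then $N_l\ge\rho/(12\varepsilon_l)$, and a complete level contributes at least $m\rho/20$.

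\emph{Conclusion.} For $\rho=0$ and for $\rho\ge1$, we have shown that
\begin{equation}\label{eq:lower}
\reg\ge\frac{Lm\rho}{20}+\Big(\frac{T\,100^{-L}}{16}-\frac{K\rho}{12}\Big)^+.
\end{equation}
With $\rho=0$ and $L\le5K/M$, this proves (a).

For (b), let $\theta=T/(K\rho)\ge100$. If $100^L\ge\sqrt\theta/3$, then $100^L\ge\theta^{1/4}$ and $L\ge(\ln\theta)/19$. The first term of \eqref{eq:lower} is then at least $M\rho(\ln\theta)/1900$. Otherwise the second term is at least
\[
K\rho\Big(\frac{3\sqrt\theta}{16}-\frac1{12}\Big)\ge\frac{M\rho\sqrt\theta}8\ge\frac{M\rho\ln\theta}8.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:weak}}

The market returns a positive slack if $\lambda_t\ge1/2$, and a negative slack otherwise. This satisfies the weak axiom whatever the magnitudes are. Let $S_t=\sum_{s\le t}y_s$. The market uses magnitude $1$ until $|S_t|\ge T/(2K)$ for the first time, and magnitude $1/T$ afterwards.

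This time does occur. Otherwise all magnitudes would be $1$, and $S_t$ would change by at least $T/K$ during the longest epoch, a contradiction. Hence $|S_T|\ge T/(2K)-1$, and
\[
\reg=\sum_t\Big(\lambda_t-\frac12\Big)y_t+\frac{|S_T|}2\ge\frac T{4K}-\frac12.\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:repeat}}

Lemma~\ref{lem:progress} does not depend on how $\mu_k$ is chosen, and the proof of Theorem~\ref{thm:upper} uses the defect only through Lemma~\ref{lem:balance}. So it suffices to prove \eqref{eq:payback} for $\mu_k=\mu_j$, with $\rho^\circ$ in place of $\rho$. The inequality defining $\rho^\circ$ extends to real lengths in the same way as \eqref{eq:bilinear}. It gives
\[
u_n(\bar\lambda)\ge\frac n{n_j}\ip{\bar\lambda-\mu_j}{X_j}-\rho^\circ\Big(1+\frac n{n_j}\Big).
\]
Since $\ip{\bar\lambda-\mu_j}{X_j}=n_j\bar q+2\bar\sigma\ge0$, this implies \eqref{eq:payback}. \qed

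\section{Proofs of results in Section~\ref{sec:apps}}

\subsection{Proof of Corollary~\ref{cor:game}}

By Proposition~\ref{prop:examples}(c), $\rho\le R$. Let $x\in\mathcal X$ satisfy $Ax\le\gamma$. Summing \eqref{eq:game} over the epochs,
\[
\sum_t\ip{g_t}{x_t-x}\le KR+\sum_t\ip{\lambda_t}{Ax-Ax_t}\le KR+\sum_t\ip{\lambda_t}{y_t}.
\]
With \eqref{eq:apps}, this gives $\sum_t\ip{g_t}{x_t-x}+ZV\le\Delta$, which implies the second claim.

For the first claim, take $x=x^*$. By monotonicity and the equilibrium conditions,
\[
\sum_t\ip{g_t}{x_t-x^*}\ge\sum_t\ip{g^*}{x_t-x^*}\ge\sum_t\ip{\lambda^*}{\gamma-Ax_t}\ge-\frac{ZV}2.
\]
Hence $ZV/2\le\Delta$. \qed

\subsection{Proof of Corollary~\ref{cor:single}}

By Azuma's inequality and a union bound, with probability at least $1-1/T$ every interval $I$ of at most $H$ periods satisfies $\|\sum_{t\in I}(c_t-c(p_t))\|_\infty\le\xi$. On this event, Proposition~\ref{prop:examples}(b) and (d) give $\rho\le R+2Z\xi$. Using $Q(\lambda_t)\ge Q(\lambda^*)$ and then \eqref{eq:apps},
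\begin{align*}
\sum_tf(p_t)&=\sum_t\mL(\lambda_t,p_t)-\sum_t\ip{\lambda_t}{\gamma-c(p_t)}\\
&\ge TQ(\lambda^*)-KR-KZ\xi-\sum_t\ip{\lambda_t}{y_t}\\
&\ge TQ(\lambda^*)+ZV-K(3R+3Z+5Z\xi).
\end{align*}
This proves the revenue bound. On the other hand, $\mL(\lambda^*,p_t)\le Q(\lambda^*)$ implies
\[
\sum_tf(p_t)\le TQ(\lambda^*)+\frac Z2(V+K\xi).
\]
Comparing the two bounds gives $ZV/2\le\Delta$. \qed

\end{document}
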